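# The Price of an Unknown Router: Sharp Budgets for Certifying Routing Gain When No Router Is Given

Claude

*Autonomous unpublished manuscript*

**Abstract.** RouteGuard, by Sun and Yang, determines how many examples it takes to certify the gain of one fixed router. When the router must be chosen from data, its budget adds the classical learning rate. We determine how far that budget can be reduced. Suppose the gate has $k$ cells, and some unknown router gains $g$ while changing the outcome on at most a fraction $\pi$ of inputs. For $N\le k$ advisors, fixed confidence and small gain, certifying that a gain *exists* takes $\Theta(\pi k\log^4N/(g^2\log^3k))$ examples. *Naming* a router with certified positive gain takes $\Theta(\pi k\log^2N/(g^2\log k))$. The classical rate $\pi k\log N/g^2$ returns gradually as the router is asked to survive larger distribution shifts. The general bounds match up to universal constants, jointly in $k$, $N$, $\pi$, $g$, the confidence level and the shift radius. The same test closes the logarithmic gap of Blanchard, Carpentier and Gutzeit for testing a Gaussian orthant.

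## 1 Introduction

A routed LLM system reads a gating signal and then trusts one of $N$ advisors. Its deployer wants evidence that it beats the primary advisor. RouteGuard [1] supplies such evidence for a router fixed in advance. A gain $g$ at activity $\pi$ can be certified at level $\delta$ from order $\pi\log(1/\delta)/g^2$ examples, and this is optimal.

Usually the router is unknown as well. For a gate with $k$ cells, the *certify-then-deploy budget* of [1] adds a learning cost of order $k/g^2$. That is the cost of finding a nearly optimal router, which is more than a certificate requires. We ask: *how much of this budget is unavoidable?*

**Thesis: the price depends on what must be delivered.** A deployer may want to know that some router helps. They may want a specific router that helps. Or they may want one that still helps after a distribution shift. These three requests have different sample complexities, with different dependence on the size of the pool.

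**Findings in brief.** The table gives the optimal orders for a fixed small $\delta$, $2\le N\le k$, large $k$ and $g\le\pi/\log^2k$. Here $\rho^\star=g/2$ is the critical shift radius of [1].

| Task | Examples needed |
|---|---|
| Certify a given router [1] | $\pi/g^2$ |
| Certify that some router gains | $\dfrac{\pi k}{g^2}\cdot\dfrac{\log^4N}{\log^3k}$ |
| Name a router with positive gain | $\dfrac{\pi k}{g^2}\cdot\dfrac{\log^2N}{\log k}$ |
| Name one that survives a shift $\rho\in[\rho^\star/k,\rho^\star/2]$ | $\dfrac{\pi k}{g^2}\cdot\dfrac{\log^2N}{\log(N\rho^\star/\rho)}$ |

**Proof status.** Both theorems are proved in full in the appendices. The Gaussian corollary takes its lower bound from [10]. Constants are not optimized, and there are no experiments.

### Contributions

1. **The cost of detecting a gain.** Without a candidate router, the cost is nearly linear in the number of cells, yet up to three logarithms below the cost of learning. Formally, Theorem 1 gives matching bounds in $(k,N,\pi,g,\delta)$.

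2. **The cost of deploying a certified router.** At most one logarithm can be saved, and robustness uses it up. Formally, Theorem 2 gives matching bounds at every shift radius $0\le\rho<\rho^\star$.

3. **The extent of possible improvement.** Corollary 3 gives the optimal order of the saving over the certify-then-deploy budget. When $N$ is polynomially large in $k$, nothing beyond a constant can be saved, even for detection.

## 2 Related Work

### 2.1 Certificates for routing

We take the model, the functional $\Phi$ and the shift model from Sun and Yang [1]. Their minimax theory concerns one router, and it supplies the confidence term in our bounds. Balachandran [2] bounds the label complexity of auditing a given model update. Shihab, Al Ahsan and Swaqeeb [3] give valid intervals for the best gain of a finite signal by adding cellwise intervals. Our protocols pool evidence across cells, and can succeed when no single cell is significant.

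### 2.2 Policy improvement and value estimation

Selecting a policy and then testing it on held-out data is high-confidence policy improvement [4]. Bastani, Bastani and Chen [5] distinguish optimizing a policy, improving on a baseline, and checking that an improvement exists. That distinction is theirs. Their improvement bounds are stated through a per-context effect size. We assume only a total gain, which may be spread thinly over all cells.

For two advisors, estimating $\Phi$ amounts to estimating an $L_1$ distance. On large alphabets this takes order $k/(g^2\log k)$ samples [6], [7]. Wu and Rus [8] obtain a similar one-logarithm saving for certifying that a given stopping policy is nearly optimal. Detection saves up to two further logarithms. A value estimate also does not supply a router.

### 2.3 Testing one-sided hypotheses

The closest lower bound is that of Blanchard, Carpentier and Gutzeit [10], which uses one-sided moment matching from Juditsky and Nemirovski [9]. They place the separation radius of the Gaussian orthant between $\sqrt k/\log^{3/2}k$ and $\sqrt k$. For $N=2$ and fixed $\delta$, the $\log^3k$ term in our lower bound is a discrete counterpart of theirs. We add the matching test, the dependence on $N$ and $\delta$, the $1/g$ regime, and the deployment theorem. Tolerant testing [11], [12] uses related methods for a null hypothesis that is a ball.

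### 2.4 Borrowed tools

Unbiased polynomial estimation and moment matching for mixtures are standard; see [13], [14]. The wealth statistic below is the usual betting statistic [15]. Our interpolation nodes, the squares together with the point $2$, come from Špalek's dual polynomial for OR [16].

## 3 A Sample-Complexity Theory for Unknown Routers

### 3.1 Formal setup

**Definition 1 (Gain and activity).** A *row* consists of a gate value $T\in[k]$ and correctness indicators $C_1,\dots,C_N\in\{0,1\}$. Advisor 1 is the primary, and the others are *competitors*. For a router $R:[k]\to[N]$, put
$$G(R)=\mathbb E[C_{R(T)}-C_1],\qquad \operatorname{act}(R)=\mathbb P(C_{R(T)}\ne C_1),\qquad \Phi=\max_RG(R).$$
Let $\mathcal A$ be the class of laws under which some router has gain at least $g$ and activity at most $\pi$.

The data are $m$ independent rows from an unknown law. Advisors may be arbitrarily dependent within a row. Activity is at most the route-away mass $\mathbb P(R(T)\ne1)$. The ratio $\Delta=g/\pi$ plays the role of the conditional edge in [1].

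A router keeps a positive gain throughout a total-variation ball of radius $\rho$ exactly when $G(R)>2\rho$. Indeed, a shift lowers the gain by at most $2\rho$. Conversely, a shift can move mass $\rho$, or all the available mass if there is less, from increment $+1$ to increment $-1$.

**Definition 2 (Detection and deployment).** Procedures may be randomized.

- A *detector* certifies or refuses. When $\Phi=0$, it certifies with probability at most $\delta$.
- A *$\rho$-deployer* returns a router or refuses. Under every law, it returns a router of gain at most $2\rho$ with probability at most $\delta$.

Under every law in $\mathcal A$, both must refuse with probability at most $\delta$. The least sample sizes at which they exist are $m_{\rm det}$ and $m_{\rm dep}(\rho)$.

Throughout, we write
$$\ell=\log(2N),\qquad d=\log\frac1\delta,\qquad L_\rho=\ell+\log_+\min\Big\{\frac kd,\frac{\rho^\star}{\rho}\Big\},\qquad L=L_0,$$
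where $\rho^\star=g/2$ and $\rho^\star/0=\infty$. The standing assumptions are
$$k\ge3,\qquad N\ge2,\qquad 0<\pi\le1,\qquad 0<g\le c_0\pi,\qquad 0<\delta\le c_0,$$
for a small universal constant $c_0$. The symbol $\asymp$ hides only universal constants.

### 3.2 Detection

**Theorem 1 (Cost of certifying that a gain exists).**
$$m_{\rm det}\ \asymp\ \frac{\pi}{g^2}\Big(d+\frac{k\ell^4}{L^3}\Big)+\frac{k\ell^2}{gL}.$$

*Proof sketch.* Let $v$ be a competitor's advantage in a cell. A Chebyshev polynomial of $2e^{\lambda v}-1$ is bounded on the whole half-line $v\le0$. It grows quickly for $v>0$, and it has an unbiased estimator. Averaging these estimators detects a gain spread over many cells, and a scan detects a concentrated gain.

For the lower bound, we extrapolate from losing cells to a winning cell. This needs signed weights of size up to $\sqrt N$. Hiding the modified advisor among $N-2$ decoys cancels that factor, which produces the powers of $\ell$. Full proofs are in Appendices B and C. ∎

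### 3.3 Deployment and robustness

**Theorem 2 (Cost of naming a certified router).** For $0\le\rho<\rho^\star$,
$$m_{\rm dep}(\rho)\ \asymp\ \frac{\pi}{(g-2\rho)^2}\Big(d+\frac{k\ell^2}{L_\rho}\Big)+\frac{k\ell}{g}.$$

*Proof sketch.* We select each competitor with a small probability proportional to an estimate of $e^{\beta v}$. Since $ve^{\beta v}\ge-1/(e\beta)$, a losing competitor does bounded harm in expectation. A held-out batch then certifies the selected router.

For the lower bound, we build a prior under which almost no cell has a competitor whose posterior chance of winning exceeds $1/2$. Full proofs are in Appendices B and C. ∎

**Remark (The hard instances).** In all of them the primary has the highest marginal accuracy, and the advisors are independent given the gate. The router that places a hard instance in $\mathcal A$ has route-away mass at most $\pi$. Both theorems therefore remain true under these restrictions.

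### 3.4 How far the budget can be improved

With all parameters restored, the certify-then-deploy budget is
$$m_{\rm std}(\rho)=\frac{\pi(k\ell+d)}{(g-2\rho)^2}.$$
A union bound over all routers attains it (Lemma 1).

**Corollary 3 (Optimal saving).** With $r_\rho=\ell/L_\rho\in(0,1]$,
$$\frac{m_{\rm det}}{m_{\rm std}(0)}\asymp\max\{r_0^3,\ r_0\Delta\},\qquad \frac{m_{\rm dep}(\rho)}{m_{\rm std}(\rho)}\asymp\max\{r_\rho,\ \Delta\}.$$

*Proof.* If $k\le d$, then $r_\rho=1$ and both claims are immediate. If $k>d$, then $1/r_0\le1+\log(k/d)$. Hence $d=O(kr_0^3)$, and the term $d$ can be dropped everywhere. Finally, either $g-2\rho\ge g/2$ or $r_\rho\asymp1$. Substitute into Theorems 1 and 2. ∎

### 3.5 A Gaussian consequence

**Corollary 4 (Testing the orthant).** Observe $Y\sim\mathcal N(v,I_k)$ and fix $\delta\le1/4$. Consider testing $v\in(-\infty,0]^k$ with both errors at most $\delta$. As $k\to\infty$, the minimax Euclidean separation radius is of order $\sqrt k/\log^{3/2}k$.

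Thus the logarithm in the lower bound of [10] is the correct one. The proof is in Appendix D.

## 4 Methods

### 4.1 Counts, wealth and the scan

The protocols use three independent batches, each of size $\mathrm{Poi}(n)$. They draw these from $m=\lceil12n\rceil$ rows and refuse if the rows run out. Appendix B specifies $n$.

Fix a pair $(t,j)$ of a cell and an advisor. Among the batch-1 rows in cell $t$, let $X_{tj}$ count those with $C_j>C_1$, and let $Y_{tj}$ count those with $C_j<C_1$. Among the batch-2 rows in cell $t$, let $V_{tj}$ count those with $C_j\ne C_1$. The *wealth* at bet $b$ is
$$W_{tj}(b)=(1+b)^{X_{tj}}(1-b)^{Y_{tj}},\qquad W_R(b)=\prod_tW_{t,R(t)}(b).$$

For a family $\mathcal R$ of routers, $\mathrm{Scan}(\mathcal R,g_0,g_1)$ sets $b=(g_1-g_0)/(4\pi)$. It returns any $R\in\mathcal R$ with $W_R(b)\ge e^{bn(g_0+g_1)/2}$, and refuses if there is none.

### 4.2 The protocols

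For detection, set $\rho=0$ and treat a returned router as a certification. Let $\Lambda=(L_\rho-\ell)/10$, and let $A_1$ be a large universal constant.

If $\Lambda<A_1\ell$, run $\mathrm{Scan}(\text{all routers},2\rho,g)$ and stop.

Otherwise let $B=e^\Lambda$, and let $K$ be the power of two in $[\Lambda^4,2\Lambda^4)$. For each *scale* $a\in\{1,2,4,\dots,K\}$, put
$$S=2an\pi/k+\Lambda,\qquad I_{tj}=\mathbf 1\{V_{tj}\le2S\}.$$

**Step 1 (both protocols).** Run $\mathrm{Scan}(\mathcal R,g/2,3g/4)$, where $\mathcal R$ consists of the routers that leave the primary on at most $k/K$ cells. Stop if it returns a router.

**Step 2 (detector).** Let $D=\lfloor\Lambda/10\rfloor$, and let $\mathsf T_D$ be the Chebyshev polynomial. Write $\mathsf T_D(2z-1)=\sum_ia_iz^i$. At each scale, put $\beta=\frac1{100}\sqrt{\Lambda/S}$ and
$$F_{tj}=\sum_{i=0}^Da_iW_{tj}(i\beta/D).$$
Let $H'_{tj}=B$ if $X_{tj}-Y_{tj}\ge10\sqrt{S\Lambda}$. Otherwise let $H'_{tj}$ be $F_{tj}$ clipped to $[-B,B]$. Put $H_{tj}=I_{tj}H'_{tj}$. Certify if, at some scale,
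$$\overline H:=\frac1{k(N-1)}\sum_t\sum_{j\ge2}H_{tj}\ \ge\ 4.$$

**Step 2 (deployer).** At each scale, put $\beta=\frac14\sqrt{\Lambda/S}$. Build a router $\widehat R_a$ independently across cells. In cell $t$, select competitor $j$ with probability
$$\frac{I_{tj}\min\{W_{tj}(\beta),B\}}{BN},$$
and select the primary with the remaining probability. Let $\widetilde W_a$ be the wealth of $\widehat R_a$ at bet $\beta/B$, computed on batch 3. Return any $\widehat R_a$ with $\widetilde W_a\ge e^{k/(2B^2)}$.

If neither step succeeds, refuse.

### 4.3 Limitations

The savings are asymptotic. For the RouterBench study in [1], with $k=86$, $N=11$ and $\delta=0.05$, we have $r_0\approx0.48$, so no large saving is predicted. When $\rho$ is small, the deployed router may capture only a small part of $\Phi$.

The rows are independent and the cell probabilities are unknown. We do not treat known cell probabilities or clustered sampling.

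## 5 Conclusion

The certify-then-deploy budget can be reduced by the factors in Corollary 3, and up to constants by no more. Detection can save three logarithms and deployment can save one. A large advisor pool removes both savings. A shift radius comparable to $\rho^\star$ removes the deployment saving. Sharp leading constants, which [1] obtains for a fixed router, remain open for an unknown one.

## Overview of the Technical Appendices

Appendix A collects elementary facts. Appendix B proves both upper bounds, and Appendix C proves both lower bounds. Appendix D proves the Gaussian corollary.

## Appendix A: Notation and standing facts

The letters $c,C$ denote positive universal constants that may change between uses. Named universal constants are $A_0,\dots,A_3$. For a signed measure, $\|\cdot\|$ is the total absolute mass.

Let $X,Y$ be independent Poisson variables with means $x,y$. Put $v=x-y$, $s=x+y$ and $W(b)=(1+b)^X(1-b)^Y$. The identity $\mathbb Ez^X=e^{x(z-1)}$ gives, for $0\le b<1$,
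$$\mathbb EW(b)=e^{bv},\qquad \mathbb EW(b)^2=e^{2bv+b^2s},\qquad \mathbb EW(b)^{-1}=\exp\Big(-\frac{bv-b^2s}{1-b^2}\Big).\tag{1}$$
We also use the standard bounds
$$\mathbb Ee^{\theta(X-Y-v)}\le e^{\theta^2s}\quad(|\theta|\le1),\qquad \mathbb P(\mathrm{Poi}(s)\le s/4)\le e^{-s/4},\tag{2}$$
and the inequality
$$(|z|-B)_+\le z^2/(4B).\tag{3}$$

Each pair $(t,j)$ has its own parameters $v_{tj}$ and $s_{tj}$. The count $V_{tj}\sim\mathrm{Poi}(s_{tj})$ is independent of $(X_{tj},Y_{tj})$. Different cells are independent. Identities (1) also apply to $W_R$, with $v=nG(R)$ and $s=n\operatorname{act}(R)$.

## Appendix B: Proofs of the upper bounds

Every choice of $n$ below is at least $\log(4/\delta)$. The rows therefore run out with probability $\mathbb P(\mathrm{Poi}(3n)>12n)\le e^{-n}\le\delta/4$. This event affects only the refusal probability, so we analyze the Poisson batches.

### B.1 The scan and the choice of scale

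**Lemma 1 (Scan).** Let $0\le g_0<g_1\le\pi$ and $\Gamma=g_1-g_0$. Suppose $n\ge16\pi\log(4|\mathcal R|/\delta)/\Gamma^2$.

- The scan returns a router of gain at most $g_0$ with probability at most $\delta/4$.
- If $\mathcal R$ contains a router of gain at least $g_1$ and activity at most $\pi$, the scan refuses with probability at most $\delta/4$.

*Proof.* By (1) and Markov's inequality, a router of gain at most $g_0$ passes with probability at most $e^{-bn\Gamma/2}$. Take a union bound over $\mathcal R$.

For the good router, $bv-b^2s\ge bn(g_1-\Gamma/4)>0$. Markov's inequality for $W_R^{-1}$ shows that it fails with probability at most $e^{-bn\Gamma/4}=e^{-n\Gamma^2/(16\pi)}$. ∎

If $\Lambda<A_1\ell$, then $L_\rho\asymp\ell$. Taking $n$ as in Lemma 1, with $|\mathcal R|=N^k$, proves both upper bounds in this case.

From now on assume $\Lambda\ge A_1\ell$. Then $\Lambda\asymp L_\rho$, and
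$$k\ge dB^{10},\qquad 2\rho\le gB^{-10}.\tag{4}$$
For detection and deployment respectively, take
$$n=A_0\Big(\frac{\pi d}{g^2}+\frac{\pi k\ell^4}{g^2\Lambda^3}+\frac{k\ell^2}{g\Lambda}\Big),\qquad n=A_0\Big(\frac{\pi d}{g^2}+\frac{\pi k\ell^2}{g^2\Lambda}+\frac{k\ell}{g}\Big).$$
We choose $A_0$ large first. We then choose $A_1$ so large that
$$\Lambda\ge\max\{20,\ell\},\qquad 160KN\le\sqrt B,\qquad \sqrt{A_0}\,\Lambda\le B.\tag{5}$$
There are at most $B$ scales, and (4) gives $Be^{-k/(4B^2)}\le\delta/4$.

The family in Step 1 has $\log|\mathcal R|\le(k/K)\log(eKN)\le Ck/\Lambda^3$. Lemma 1 therefore applies to it.

Put $v_0=ng/k$ and $s_0=n\pi/k$. Call a pair *$a$-good* if $v\ge a^{3/4}v_0/32$ and $s\le2as_0$.

**Lemma 2 (Concentrated or spread).** Under any law in $\mathcal A$, at least one of the following holds.

1. Some router in $\mathcal R$ has gain at least $3g/4$ and activity at most $\pi$.
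2. For some scale $a$, at least $k/(2a)$ cells contain an $a$-good pair.

*Proof.* Take a router $R$ with gain at least $g$ and activity at most $\pi$. Sort the numbers $v_{t,R(t)}$ as $v_{(1)}\ge\dots\ge v_{(k)}$.

If statement 1 fails for the restriction of $R$ to the first $\lfloor k/K\rfloor$ cells, then $\sum_{i>k/K}v_{(i)}>kv_0/4$. Since $\sum_{i\le k}(k/i)^{3/4}\le4k$, some $i>k/K$ satisfies $v_{(i)}\ge(k/i)^{3/4}v_0/16$.

Let $a\le K$ be the power of two in $[k/i,2k/i)$. The first $i\ge k/a$ pairs all have $v\ge a^{3/4}v_0/32$. Their values of $s$ sum to at most $ks_0$. At least half of them therefore have $s\le2ks_0/i\le2as_0$. ∎

In the first case, Step 1 succeeds. For the second case, note that $S\le4a\max\{s_0,\Lambda\}$. By the choice of $n$, an $a$-good pair has $s\le S$ and
$$\frac v{\sqrt S}\ \ge\ \frac{a^{1/4}}{64}\min\Big\{\frac{v_0}{\sqrt{s_0}},\frac{v_0}{\sqrt\Lambda}\Big\}\ \ge\ \frac{\sqrt{A_0}\,a^{1/4}}{64}\times\begin{cases}\ell^2\Lambda^{-3/2}&\text{for detection,}\\ \ell\,\Lambda^{-1/2}&\text{for deployment.}\end{cases}\tag{6}$$
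Markov's inequality and (2) also give
$$\mathbb P(I=1)\ge\tfrac12\ \text{ if }s\le S,\qquad \mathbb P(I=1)\le e^{-s/4}\le B^{-2}\ \text{ if }s>8S.\tag{7}$$

### B.2 The detector

**Lemma 3 (One-sided score).** At each scale, every pair satisfies the following.

- (a) $\mathbb EH\ge-2$.
- (b) If $v\le0$, then $\mathbb EH\le2$.
- (c) If $v\ge0$ and $s\le S$, then $\displaystyle\mathbb EH\ge\tfrac18\min\Big\{B,\ \exp\sqrt{\Lambda^{3/2}v/(500\sqrt S)}\Big\}$.

*Proof.* If $s>8S$, then $|\mathbb EH|\le1/B$ by (7). So assume $s\le8S$, and recall that $\mathbb EH=\mathbb P(I=1)\,\mathbb EH'$. Applying (2) with $\theta=\pm\sqrt{\Lambda/S}$ gives, for each sign,
$$\mathbb P\big(\pm(X-Y-v)\ge10\sqrt{S\Lambda}\big)\le B^{-2}.\tag{8}$$

*Large advantage.* If $v>20\sqrt{S\Lambda}$, then (8) gives $\mathbb EH'\ge B-2/B\ge B/2$. This proves (a) and (c).

*Remaining case.* Let $v\le20\sqrt{S\Lambda}$. The roots of $\mathsf T_D(2z-1)$ are positive, so its coefficients alternate in sign. Hence $\sum_i|a_i|=|\mathsf T_D(-3)|\le6^D$. By (1) and Minkowski's inequality,
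$$\mathbb EF=\mathsf T_D(2e^{\beta v/D}-1),\qquad \mathbb EF^2\le36^De^{2\beta v_++\beta^2s}\le e^{(0.36+0.4+0.001)\Lambda}\le B.$$
By (3), clipping changes the mean of $F$ by at most $1/4$. Since $H'$ is at least the clipped value, $\mathbb EH'\ge\mathbb EF-1/4$. As $\mathsf T_D\ge-1$ on $[-1,\infty)$, this proves (a).

If $v\le0$, then $\mathbb EF\le1$, and (8) gives $\mathbb EH'\le1+1/4+2/B\le2$. This proves (b).

For $y\ge0$ we have $\cosh(2\sqrt y)=2\cosh^2\!\sqrt y-1\le2e^y-1$. So $v\ge0$ implies $\mathbb EF\ge\cosh(2\sqrt{D\beta v})$. Now (c) follows from $D\ge\Lambda/20$, from $\cosh z-\frac14\ge e^z/4$, and from (7). ∎

*Proof of the upper bound in Theorem 1.* At each scale, $\overline H$ is an average of $k$ independent variables in $[-B,B]$. By Hoeffding's inequality, a deviation of $2$ in a given direction has probability at most $e^{-2k/B^2}$.

If $\Phi=0$, every $v_{tj}\le0$, so $\mathbb E\overline H\le2$. A union bound over Step 1 and all scales bounds false certification by $\delta/2$.

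Now take a law in the second case of Lemma 2, at scale $a$. For large $A_0$, (6) makes the exponent in Lemma 3(c) at least $\log(160aN)$ for every $a$-good pair. By (5), such a pair has $\mathbb EH\ge20aN$. Therefore
$$\mathbb E\overline H\ \ge\ -2+\frac1{2a}\cdot\frac{20aN}{N-1}\ \ge\ 8,$$
and Step 2 fails with probability at most $\delta/4$. ∎

### B.3 The deployer

Now $\beta=\frac14\sqrt{\Lambda/S}$. Put $\theta=\beta/B$, and define for each pair
$$\psi=\frac{\theta v-\theta^2s}{1-\theta^2},\qquad J=\mathbb P(I=1)\cdot\mathbb E\min\{W(\beta),B\}\cdot(1-e^{-\psi}).$$

**Lemma 4 (Exponential selection).** Every pair has $J\ge-4/B$. At scale $a$, every $a$-good pair has $J\ge10aN/B$.

*Proof.* For the first claim we may assume $\psi<0$, that is, $u:=\theta s-v>0$. Then $e^{-\psi}-1\le2\theta ue^{2\theta u}$ and $\mathbb EW(\beta)=e^{\beta\theta s-\beta u}$. Since $2\theta\le\beta/2$,
$$-J\ \le\ \mathbb P(I=1)e^{\beta\theta s}\cdot2\theta ue^{-\beta u/2}\ \le\ \mathbb P(I=1)e^{\beta\theta s}\cdot\frac4{eB}.$$
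If $s\le8S$, then $\beta\theta s\le\Lambda/(2B)\le1$. If $s>8S$, then $\mathbb P(I=1)e^{\beta\theta s}\le1$ by (7). This proves the first claim.

For an $a$-good pair, let $z=\log(110aN)$. Then $1\le z\le\Lambda/2$ by (5), and $\beta v\ge z$ by (6) for large $A_0$. Hence
$$\psi\ge\frac1B-\frac\Lambda{16B^2}\ge\frac1{2B},\qquad 1-e^{-\psi}\ge\frac1{4B}.$$
Thin $X$ to a Poisson variable of mean $y+z/\beta\le x$. The resulting wealth $W'\le W(\beta)$ has mean $e^z$. Its second moment is at most $e^{2z+\Lambda/16}\le Be^z$. By (3), $\mathbb E\min\{W',B\}\ge\frac34e^z$. With (7), we obtain $J\ge3e^z/(32B)\ge10aN/B$. ∎

*Proof of the upper bound in Theorem 2.*

*Power.* Take the second case of Lemma 2. Apply (1) to batch 3, and then average over the independent cellwise choices:
$$\mathbb E\widetilde W_a^{-1}=\prod_t\Big(1-\frac1{BN}\sum_{j\ge2}J_{tj}\Big)\le\exp\Big(-\frac1{BN}\Big[\frac{5kN}B-\frac{4kN}B\Big]\Big)=e^{-k/B^2}.$$
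By Markov's inequality, Step 2 fails with probability at most $e^{-k/(2B^2)}\le\delta/4$.

*Validity.* Since $2\rho\le g/2$, Step 1 errs with probability at most $\delta/4$. For Step 2, the choice of $n$ gives $v_0^2/s_0=ng^2/(\pi k)\le3A_0\Lambda$. Thus $\beta v_0\le\sqrt{A_0}\Lambda\le B$, and (4) gives
$$2\rho n\theta\ \le\ B^{-10}k\beta v_0/B\ \le\ k/(4B^2).$$
Condition on a router $\widehat R_a$ of gain at most $2\rho$. By (1), it passes with probability at most $e^{2\rho n\theta-k/(2B^2)}\le e^{-k/(4B^2)}$. The sum over all scales is at most $\delta/4$. ∎

## Appendix C: Proofs of the lower bounds

Sections C.1 to C.4 need only $k\ge2$. In a *ballast cell*, the primary is always right and every competitor is always wrong.

### C.1 The confidence term

This is the two-point argument of [1]. Give one cell mass $\pi/2$, and give the rest to a ballast cell. In the first cell, let advisors 1 and 2 be independent and let all others be wrong. The primary has accuracy $1/2$, and advisor 2 has accuracy either $1/2$ or $1/2+2g/\pi$.

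The first law has $\Phi=0$ and the second lies in $\mathcal A$. Their Kullback–Leibler divergence is at most $Cg^2/\pi$. By the Bretagnolle–Huber inequality, the two errors of any test sum to at least $\frac12e^{-m\,\mathrm{KL}}$. Every deployer is a detector, so
$$m_{\rm dep}(\rho)\ge m_{\rm det}\ge c\pi d/g^2.$$
For small $c_0$, we may therefore assume $m\ge d$ below.

### C.2 Random instances

A *cell parameter* is $\omega=(w,\eta_2,\dots,\eta_N)$. The cell produces $\mathrm{Poi}(w)$ rows. In each row the advisors are independent, the primary has accuracy $1/2$, and competitor $j$ has accuracy $\eta_j$. The *advantage* of $j$ is $v_j=w(\eta_j-\frac12)$.

Call a prior on $\omega$ *planted* if
$$\max_jv_j\le\varepsilon\ \text{ always},\qquad \mathbb P\big(\max_jv_j=\varepsilon\big)\ge1/A_2,\qquad \mathbb Ew\le A_2\bar w.$$
Here $A_2\ge9$ is a universal constant fixed in Lemma 7. For a sample size $m$ and $h=k-1$, we set
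$$\varepsilon=\frac{32A_2mg}{h},\qquad \bar w=\frac{m\pi}{4A_2^2h},\qquad\text{so that}\qquad \varepsilon\asymp\frac{mg}k,\quad\frac{\varepsilon^2}{\bar w}\asymp\frac{mg^2}{\pi k}.\tag{9}$$
For small $c_0$, we have $\varepsilon\le\bar w/10$ and $h\varepsilon\le2m$.

Draw $h$ cell parameters independently, and add a ballast cell of intensity $4m$. Normalizing the intensities gives a joint law $\mathcal L$. Its primary is marginally best because $h\varepsilon\le2m$.

Shuffle all the Poisson rows, and give the first $m$ to the procedure. By (2), there are enough rows except with probability $e^{-m}\le\delta$. Given the parameters and given that there are enough rows, the procedure sees $m$ independent rows from $\mathcal L$.

**Lemma 5 (Planting works).** For a planted prior, $\mathbb P(\mathcal L\in\mathcal A)\ge1/(8A_2)$.

Suppose further that $(\omega_t,\mathbf 1_{E_t})$ are i.i.d. for some events $E_t$, and that $\mathbb P(E_t)\ge1-\tau$ with $\tau\le\min\{1/(2A_2),d/(4k)\}$. Then
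$$\mathbb P(\mathcal L\in\mathcal A\text{ and every }E_t\text{ holds})\ge\sqrt\delta/(8A_2).$$

*Proof.* Condition on all the $E_t$. Each cell then has a competitor of advantage $\varepsilon$ with probability at least $1/(2A_2)$. With probability at least $1/(4A_2)$, at least $h/(4A_2)$ cells have one.

The conditional mean of $w$ is at most $2A_2\bar w$. By Markov's inequality, $\sum_tw_t\le16A_2^2\bar wh=4m\pi$ except with probability $1/(8A_2)$.

When both events hold, the total intensity lies in $[4m,8m]$. Routing to those competitors has route-away mass at most $\pi$ and gain at least $h\varepsilon/(32A_2m)=g$. Finally, $(1-\tau)^h\ge e^{-2\tau h}\ge\sqrt\delta$. The first claim is the same argument with sure events $E_t$. ∎

Choose $A_3$ with $e^{-A_3}\le1/(128A_2^2)$, and put
$$\tau_\rho:=e^{-A_3L_\rho}\ \le\ \frac{\min\{1,\max\{d/k,\ \rho/\rho^\star\}\}}{128A_2^2}.\tag{10}$$
Take $c_0$ small enough that $4\delta<\sqrt\delta/(16A_2)$.

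### C.3 Detection: a winner hidden among decoys

We first record a standard moment-matching bound.

**Lemma 6 (Poisson mixtures).** Let $\gamma$ be a finitely supported signed measure on $[\bar w-M,\bar w+M]\cap[0,\infty)$. Suppose it annihilates all polynomials of degree at most $q$, and that $M\le\max\{\sqrt{\bar wq},q\}/100$. Then
$$\Big\|\int\mathrm{Poi}(\lambda)\,d\gamma(\lambda)\Big\|\le\|\gamma\|e^{-q}.$$

*Proof.* Let $\lambda_0=\bar w+M$. The Poisson mass functions satisfy
$$\sum_i\frac{p_\lambda(i)p_{\lambda'}(i)}{p_{\lambda_0}(i)}=e^{(\lambda-\lambda_0)(\lambda'-\lambda_0)/\lambda_0}.$$
By Cauchy–Schwarz, the squared norm is at most
$$\sum_{i>q}\frac{\big(\int(\lambda-\lambda_0)^i\,d\gamma\big)^2}{i!\,\lambda_0^i}\le\|\gamma\|^2\sum_{i>q}\Big(\frac{4eM^2}{i\lambda_0}\Big)^i.$$
The hypothesis gives $M^2/\lambda_0\le q/100$, so the last sum is at most $e^{-2q}$. ∎

**Lemma 7 (Hidden winner).** Suppose $\varepsilon\le\bar w/10$ and $\varepsilon\le c\,\ell^2\max\{\sqrt{\bar w/L^3},1/L\}$ for a small enough $c$. Then there are priors $\Pi_0,\Pi_1$ with these properties:

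- under $\Pi_0$, every $\eta_j\le1/2$;
- $\Pi_1$ is planted;
- the two laws of one cell's data are within total variation $\tau_0$.

*Proof.*

*Step 1 (extrapolation weights).* Let $z=1+\frac1{10}\log N$, so that $\ell/10\le z\le\ell$. For an integer $q\ge\ell$, take the nodes
$$\mathcal U=\{2\}\cup\{i^2:0\le i\le q\}.$$
Let $c_u=\prod_{u'\ne u}(-z^2-u')/(u-u')$ be the Lagrange weights at the point $*=-z^2$. Then $P(*)=\sum_uc_uP(u)$ for every polynomial $P$ of degree at most $q$.

Euler's product for $\sinh$ gives $\prod_{i\ge1}(1+z^2/i^2)\le e^{4z}$. The numerator of $|c_u|$ is therefore at most $3z^4e^{4z}(q!)^2/(1+u)$. The denominator equals:

- $2(q!)^2$ at $u=0$;
- $2(q!)^2\prod_{i=2}^q(1-2/i^2)$ at $u=2$;
- $|i^2-2|\,(q-i)!\,(q+i)!/2$ at $u=i^2\ge1$.

In each case it is at least $c(1+u)(q!)^2$. Uniformly in $q$, we obtain
$$|c_u|\le Ce^{5z}(1+u)^{-2}\le C\sqrt N\,(1+u)^{-2}.\tag{11}$$

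*Step 2 (decoys).* Let $\kappa=2\varepsilon/z^2\le\bar w$. For $u\in\mathcal U\cup\{*\}$, put
$$w(u)=2\bar w+\kappa u,\qquad \eta(u)=\bar w/w(u).$$
Then $\eta(u)\le1/2$ on $\mathcal U$, while $w(*)(\eta(*)-\frac12)=\varepsilon$.

Let $\nu$ be the law on $\mathcal U$ proportional to $(1+u)^{-2/3}$. All but one of the nodes are squares, so $\sum_{u\in\mathcal U}(1+u)^{-2/3}\le C$. For each $u\in\mathcal U\cup\{*\}$, define two priors:

- $\mathsf D_u$ has intensity $w(u)$. Each competitor independently gets accuracy $\eta(u')$ with $u'\sim\nu$.
- $\mathsf S_u$ is the same, except that one uniformly chosen competitor has its accuracy reset to $\eta(u)$.

For $u\in\mathcal U$, the density $d\mathsf S_u/d\mathsf D_u$ is the number of competitors with accuracy $\eta(u)$, divided by $(N-1)\nu(u)$. Its mean is $1$, and the binomial variance gives
$$\|\mathsf S_u-\mathsf D_u\|\le\big((N-1)\nu(u)\big)^{-1/2}\le C(1+u)^{1/3}/\sqrt N.\tag{12}$$

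*Step 3 (the priors).* Define the signed measure
$$\Sigma=(\mathsf S_*-\mathsf D_*)-\sum_{u\in\mathcal U}c_u(\mathsf S_u-\mathsf D_u),$$
which has total mass zero. The factors $\sqrt N$ in (11) and (12) cancel:
$$\sum_{u\in\mathcal U}(1+u)\,|c_u|\,\|\mathsf S_u-\mathsf D_u\|\le C\sum_{u\in\mathcal U}(1+u)^{-2/3}\le C.$$
We have $w(*)\le2\bar w$, and $w(u)\le2\bar w(1+u)$ on $\mathcal U$. Hence $\|\Sigma\|\le C$ and $\int w\,d|\Sigma|\le C\bar w$.

The prior $\mathsf S_*$ is carried by the set where some $\eta_j>1/2$, and no other term charges that set. So the positive part $\Sigma_+$ dominates $\mathsf S_*$, and the negative part $\Sigma_-$ does not charge that set. Both parts have mass $Z=\|\Sigma\|/2\in[1,C]$.

Put $\Pi_1=\Sigma_+/Z$ and $\Pi_0=\Sigma_-/Z$. Then $\Pi_1$ is planted for a universal $A_2$ that does not depend on $q$. This fixes $A_2$, and with it $A_3$.

*Step 4 (indistinguishability).* Under $\mathsf S_u$, the chosen competitor is right on $\mathrm{Poi}(\bar w)$ rows. Independently, it is wrong on $\mathrm{Poi}(\bar w+\kappa u)$ rows. Given the second count, the law of the data does not depend on $u$.

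Under $\mathsf D_u$, the number of rows is a sum of two such counts. Again the law of the data given the second count does not depend on $u$.

Each family is thus the image of $\mathrm{Poi}(\bar w+\kappa u)$ under a fixed Markov kernel. Markov kernels contract $\|\cdot\|$. The total variation between the two data laws is therefore at most
$$\Big\|\mathrm{Poi}(\bar w-2\varepsilon)-\sum_{u\in\mathcal U}c_u\,\mathrm{Poi}(\bar w+\kappa u)\Big\|.$$

Take $q=\lceil C'L\rceil$ with $C'$ large, and let $M=\kappa q^2$. Then $2\varepsilon\le M\le200\varepsilon q^2/\ell^2$. For $c$ small in terms of $C'$, the hypothesis on $\varepsilon$ gives the condition of Lemma 6. By (11), the distance is at most $C\sqrt Ne^{-q}\le\tau_0$. ∎

*Proof of the lower bound in Theorem 1.* Suppose a detector exists with
$$m\le c\max\Big\{\frac{\pi k\ell^4}{g^2L^3},\ \frac{k\ell^2}{gL}\Big\}.$$
By (9), Lemma 7 applies if $c$ is small.

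Generate one instance from each prior. Couple them independently across cells, so that the data of cell $t$ agree on an event $E_t$ of probability at least $1-\tau_0$. Use the same ballast data and the same auxiliary randomness for both.

The $\Pi_0$ instance always has $\Phi=0$. Suppose the $\Pi_1$ instance lies in $\mathcal A$ and every $E_t$ holds. Then either the rows run short, or the detector errs on one of the two instances. This has probability at most $3\delta$.

By Lemma 5 and (10), the supposed event has probability at least $\sqrt\delta/(8A_2)>3\delta$. This is a contradiction. Together with C.1, it proves the lower bound. ∎

### C.4 Deployment: a winner shadowed by heavier losers

Let $\gamma=\varepsilon/\bar w\le1/10$, and let $\chi=(1+2\gamma)/(1-2\gamma)\le1+5\gamma$. We use the following planted prior.

| Probability | Intensity | Competitor accuracies |
|---|---|---|
| $1/9$ | $\bar w$ | one uniformly chosen *winner* has $\frac12+\gamma$, the rest $\frac12-\gamma$ |
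| $4/9$ | $\bar w$ | all $\frac12-\gamma$ |
| $4/9$ | $\chi\bar w$ | all $\frac12-\gamma$ |

A winner has advantage $\varepsilon$. Every other competitor has advantage at most $-\varepsilon$. Call a cell *quiet* if, given its data, each competitor has posterior probability at most $1/2$ of being a winner.

**Lemma 8 (Cells are quiet).** Suppose that $\varepsilon\le\ell/5$, or that $\varepsilon^2/\bar w\le c\,\ell^2/L_\rho$ for a small enough $c$. Then a cell is quiet with probability at least $1-\tau_\rho$.

*Proof.* Let $X'$ and $Y'$ count the rows on which competitor $j$ is right and wrong. We compute likelihoods relative to the second line of the table. The hypothesis that $j$ is the winner has likelihood $\chi^{X'-Y'}$. The third line has likelihood
$$e^{-(\chi-1)\bar w}\chi^{X'+Y'}\ge e^{-5\varepsilon}\chi^{X'-Y'}.$$
The prior odds of $j$ winning against either of these lines are $1/(4(N-1))\le e^{-\ell}$. The posterior odds that $j$ is the winner are therefore at most
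$$e^{-\ell}\min\{e^{5\varepsilon},\ \chi^{X'-Y'}\}.$$
If $\varepsilon\le\ell/5$, every cell is quiet.

Otherwise $\gamma=(\varepsilon^2/\bar w)/\varepsilon\le5c\ell/L_\rho$. A cell that is not quiet has $X'-Y'>\ell/(5\gamma)$ for some $j$. Given $\omega$, these counts are independent Poisson variables. The difference of their means is at most $2\varepsilon$, and the sum is at most $2\bar w$.

Apply (2) with $\theta=5(A_3+2)\gamma L_\rho/\ell$, which is at most $1$ for small $c$:
$$\mathbb P\big(X'-Y'>\ell/(5\gamma)\big)\le\exp\big(-(A_3+2)L_\rho+2\theta\varepsilon+2\theta^2\bar w\big).$$
Since $\gamma\varepsilon=\gamma^2\bar w\le c\ell^2/L_\rho$, the last two terms sum to at most $L_\rho$ for small $c$. A union bound over $N-1\le e^{L_\rho}$ competitors completes the proof. ∎

*Proof of the lower bound in Theorem 2 for $\rho\le g/4$.* Here $g-2\rho\asymp g$. Suppose a deployer exists with
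$$m\le c\max\Big\{\frac{\pi k\ell^2}{g^2L_\rho},\ \frac{k\ell}g\Big\}.$$
By (9), Lemma 8 applies if $c$ is small. Let $\alpha=\rho/\rho^\star$. Let $E$ be the event that at most $\alpha h/(8A_2)$ of the $h$ random cells are not quiet.

Condition on all Poisson data and all auxiliary randomness. The output is then fixed, and the cell parameters remain independent.

In a quiet cell routed to a competitor, the selected advantage is stochastically dominated by a fair $\pm\varepsilon$ variable. The quiet cells thus contribute at most zero in total with probability at least $1/2$. The ballast cell contributes at most zero. On $E$, the remaining cells contribute a gain of at most
$$\frac{\alpha h}{8A_2}\cdot\frac{\varepsilon}{4m}=\alpha g=2\rho.$$
Validity therefore gives $\mathbb P(E\text{ and a router is returned})\le2\delta$. Adding the probabilities of a refusal on $\mathcal A$ and of too few rows, we get
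$$\mathbb P(E\text{ and }\mathcal L\in\mathcal A)\le4\delta.\tag{13}$$

If $\alpha\le d/k$, apply Lemma 5 with $E_t$ the event that cell $t$ is quiet. By (10), the left side of (13) is at least $\sqrt\delta/(8A_2)$.

If $\alpha>d/k$, Markov's inequality and (10) give $\mathbb P(E^c)\le8A_2\tau_\rho/\alpha\le1/(16A_2)$. By the first part of Lemma 5, the left side of (13) is at least $1/(16A_2)$.

Both cases contradict (13). Together with C.1, this proves the bound. ∎

### C.5 Near the phase transition

Let $g/4<\rho<g/2$, so that $L_\rho\asymp\ell$. Put
$$\Gamma=g-2\rho,\qquad b=g-2\Gamma>0,\qquad g'=\frac{2\Gamma}{1-b}.$$
Take a law on $k-1$ cells. Mix it with a new cell of mass $b$ in which only advisor 2 is right. Rows of the mixture can be simulated from rows of the original law.

Suppose the original law has a router with gain at least $g'$ and activity at most $\pi/2$. Then the mixture has a router with gain at least $b+2\Gamma=g$ and activity at most $\pi$. Conversely, a router with mixture gain above $2\rho=b+\Gamma$ has original gain above $g'/2$.

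A $\rho$-deployer therefore yields a $(g'/4)$-deployer for the parameters $(k-1,\pi/2,g')$. Since $g'\le2g$, Section C.4 applies after dividing $c_0$ by four. It gives
$$m_{\rm dep}(\rho)\ge c\,\pi(d+k\ell)/\Gamma^2,$$
which is the claimed order. In the instances of C.1 and C.4 the primary leads every competitor by at least $1/4$, so it remains best after mixing. This completes the proof of Theorem 2. ∎

## Appendix D: Proof of the Gaussian corollary

Theorem 3.6 of [10] applies for $k\ge42$ and any fixed total error below $8/9$. It bounds the separation radius below by $\sqrt k/(28M^{3/2})$, with $M=O(\log k)$. It remains to give a test.

Let $\Lambda=\frac1{10}\log k$, $B=e^\Lambda$, $K=\Lambda^4$ and $r=\lfloor k/K\rfloor$. In the detection score, replace the count difference by $Y_t$ and the wealth by $W_t(b)=e^{bY_t-b^2/2}$. Set $S=1$ and $I\equiv1$.

The first two identities of (1) hold with $s=1$ for every real $b$. Inequality (8) holds by the Gaussian tail bound. The proof of Lemma 3 uses nothing else about the data, so the lemma holds for these scores $H_t$.

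For $y\in\mathbb R^k$, let $Q(y)$ be the Euclidean norm of the $r$ largest entries of $y_+$. With $\xi=Y-v$,
$$|Q(Y)-Q(v)|\le\max_{|U|=r}\|\xi_U\|_2.$$
A chi-square tail bound and a union bound control the right side. With probability tending to one it is at most $C\sqrt{r\log(ek/r)}$, which is at most $\sqrt{k/\Lambda^3}$ for large $k$.

Reject if $Q(Y)>\sqrt{k/\Lambda^3}$ or $\frac1k\sum_tH_t\ge4$. Under the null, Lemma 3(b) and Hoeffding's inequality show that the rejection probability tends to zero.

Now suppose $\|v_+\|_2^2\ge Ak/\Lambda^3$ for a large constant $A$. If $Q(v)^2\ge Ak/(2\Lambda^3)$, the first rule rejects with probability tending to one.

Otherwise, use $\sum_{i\le k}(k/i)^{1/2}\le2k$. For some $i>k/K$, the $i$ largest coordinates of $v$ are all at least $\frac12\sqrt A\,(k/i)^{1/4}\Lambda^{-3/2}$. For large $A$ and $k$, Lemma 3(c) gives $\mathbb EH_t\ge10k/i$ for each of them. By Lemma 3(a), the average score has mean at least $8$. The second rule then rejects with probability tending to one. ∎
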